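# Optimal Rates for Direct Loss Minimization without Smoothing, with Applications to Sparse Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization (DLM) fits a pseudo-posterior by minimizing the training loss of its Bayesian predictor. We show that adding a rank-one term to the fitted covariance yields agnostic guarantees for the true log loss, with no smoothing or regularization. For sparse Gaussian process classification with $M$ inducing inputs and $n$ examples, the excess risk over all Gaussian pseudo-posteriors is $O(\sqrt{M\log(en/M)/n})$, for every kernel and every data distribution. For the probit likelihood we prove that this rate, including the logarithm, is minimax among algorithms that return a Gaussian. The upper bound extends to regression and count models.

## 1. Introduction

Guarantees for empirical risk minimization (ERM) usually ask for a bounded loss and a bounded hypothesis space, and they grow with the number of parameters. Approximate Bayesian predictors fit this template poorly. Their log loss is unbounded, their parameters have no natural scale, and a Gaussian over $M$ variables has $d=M(M+3)/2$ parameters.

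Sheth and Khardon (2019) proposed choosing a pseudo-posterior $q(w)$ by minimizing $\sum_i-\log \mathrm E_{q(w)}p(y_i|w,x_i)$. Their main theorem treats an $L$-Lipschitz loss on $[-B,B]^d$. It bounds the excess risk of a randomized ERM by
$$\frac1\lambda\Big[d+d\log\frac{3BL\lambda}{d}+\Psi(\lambda,n)\Big],$$
where $\Psi$ is a log exponential moment. To apply this to sparse Gaussian processes (sGP), they replace $-\log p$ by the smoothed loss $-\log((1-\alpha)p+\alpha)$. For fixed $\alpha$ and tuned $\lambda$, the resulting rate is $\sqrt{M^2\log(BLn)/n}$, where $L$ depends on the smallest eigenvalue of the kernel matrix. They leave the removal of smoothing open.

Three questions follow. Can a Gaussian pseudo-posterior be learned under the true log loss? Does its covariance really cost $M^2$ examples? What is the optimal rate?

This paper answers all three. We run DLM to obtain $\mathcal N(m,V)$ and return $\mathcal N(m,V+\eta\,mm^\top)$. For classification, the excess true log loss is at most $C\sqrt{M\log(en/M)/n}$ with an absolute constant $C$. Thus $\alpha$, $B$ and $L$ disappear, and $M^2$ becomes $M$. Selecting the inducing inputs from the data does not change the rate. A matching lower bound shows that the remaining logarithm is necessary.

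Two lines of earlier work are closest. The first controls complexity through a divergence from a prior. Adapting Meir and Zhang (2003), Sheth and Khardon (2019, Appendix B) obtain the rate $\alpha^{-1}\sqrt{A/n}$ for the smoothed loss on a KL ball of radius $A$. The radius can be nearly linear in $M$ on bounded, well-conditioned sets, but the bound diverges if either the smoothing or the constraint is removed. Masegosa (2020) and Morningstar et al. (2022) bound surrogates of the predictive loss. McLatchie et al. (2025) and Javeed et al. (2026) analyze divergence-regularized predictive risk minimization; for the log loss, the former assume a rate of uniform convergence. Related GP algorithms are developed by Jankowiak et al. (2020), Wei et al. (2021) and Lau et al. (2026). Our bounds contain no divergence and hold even against comparators that are singular with respect to the prior.

The second line concerns logistic regression. Point estimates perform poorly when norms are large (Hazan et al., 2014), and averaging helps (Foster et al., 2018). Qian et al. (2024) obtain the norm-free rate $O(M\log n/n)$ with an improper predictor. Their comparators are point estimates, whereas ours have arbitrary covariance, and our output is a single Gaussian.

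## 2. Technical Results

We state the results here and prove them in Appendices A to E. Appendix A shows that the rank-one term softly truncates the loss. Appendix B proves uniform convergence for truncated losses, and Appendix C combines the two. Appendix D treats specific likelihoods, and Appendix E gives the lower bounds.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, $n\ge M$, and
$$\Lambda\triangleq M\log(en/M).$$

### 2.1. Agnostic Learning with Inflated ERM

Fix measurable maps $a(x)\in\mathbb R^M$ and $\tau(x)\ge0$. A hypothesis $\theta=(m,V)$, with $V\succeq0$, assigns to the latent value at $x$ the mean and variance
$$\mu_\theta(x)=a(x)^\top m,\qquad v_\theta(x)=\tau(x)+a(x)^\top Va(x).$$

**Assumption A.** The likelihood satisfies $0<p(y|f)\le\xi$ and is log-concave in $f\in\mathbb R$.

Then $\phi_y(f)\triangleq\log(e\xi/p(y|f))$ is convex and at least 1. For $z=(x,y)$ define
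$$\ell(\mu,v,y)\triangleq-\log\mathop{\mathrm E}_{g\sim\mathcal N(0,1)}e^{-\phi_y(\mu+\sqrt v\,g)}\ge1,\qquad \ell_\theta(z)\triangleq\ell(\mu_\theta(x),v_\theta(x),y).$$
This is the true log loss of the Bayesian predictor plus the constant $\log(e\xi)$, which cancels in excess risks. Let $P$ denote expectation under the unknown distribution $\mathcal D$, and $P_n$ the average over a sample $S\sim\mathcal D^n$. Put $R(\theta)=P\ell_\theta$ and $R_n(\theta)=P_n\ell_\theta$. Let $\Theta$ be any set of hypotheses.

**Assumption B.** Each $\phi_y$ is $C^2$, and $e^{-\phi_y}(\phi_y'^2+\phi_y'')$ is bounded in $f$. There is a function $H(z)$ such that, for all $f\in\mathbb R$, $\theta\in\Theta$ and $0\le v\le v_\theta(x)+\mu_\theta(x)^2$,
$$f^2\phi_y''(f)\le\tfrac12\big(f\phi_y'(f)\big)^2+H(z)^2,\qquad \ell(0,v,y)\le H(z).\tag{1}$$

The boundedness condition only justifies differentiating under an integral. The second inequality in (1) concerns the loss at *mean zero* and does not bound $\ell_\theta$. For probit and logistic classification, $H=2$ works for the set of all hypotheses.

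The **Inflated ERM Algorithm** finds any $\hat\theta\in\Theta$ with $R_n(\hat\theta)\le\inf_\Theta R_n+1/n$ and returns $\hat\theta^\eta$, where
$$(m,V)^\eta\triangleq(m,\;V+\eta\,mm^\top).$$

**Theorem 1** *Let Assumptions A and B hold and let $\eta\in[M/n,1]$. Then*
$$\mathop{\mathrm E}_{S}R(\hat\theta^\eta)\le\inf_{\theta\in\Theta}R(\theta)+C\eta\,PH^2+\frac{C\Lambda}{\eta n}.\tag{2}$$
*Moreover, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies both*
$$R(\theta^\eta)\le R_n(\theta)+C\eta\,PH^2+C\,\frac{\Lambda+\log(1/\delta)}{\eta n}\tag{3}$$
*and the same inequality with $(R,P)$ and $(R_n,P_n)$ exchanged.*

The proof has two parts. First, a differential inequality along the heat flow shows that inflation turns a loss $\ell$ into at most $\ell/(1+\eta\ell/16)+5\eta H^2$. The gain is quadratic in the truncated loss and pays for its sampling fluctuations. Second, we write the truncated loss as a series of averages over low-rank covariances. The term of rank $k$ has $O(kM)$ parameters and relative size $O(1/k)$, so the whole series costs no more than its first term, up to a constant.

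Because (3) is uniform, it also applies to regularized solutions and local optima. Tuning $\eta$ in (2) gives the following.

**Corollary 2** *If $PH^2\le\bar H^2$ and $n\ge \bar H^2M$, then with $\eta=\bar H^{-1}\sqrt{\Lambda/n}$,*
$$\mathop{\mathrm E}_SR(\hat\theta^\eta)\le\inf_{\theta\in\Theta}R(\theta)+C\bar H\sqrt{\frac{M\log(en/M)}{n}}.$$

The statement is false without inflation. Take the probit likelihood with $M=1$, $a\equiv1$, $\tau\equiv0$ and $\Pr(y=-1)=1/(2n)$. With probability at least $1/2$ all labels are positive. Every $(m,0)$ with large $m$ is then a valid $\hat\theta$, and its risk is at least $m^2/(4n)$.

### 2.2. Applications to Sparse GP

In the model of Titsias (2009), with kernel $K$ and inducing inputs $U$,
$$a(x)=K_{UU}^{-1}K_{Ux},\qquad \tau(x)=K(x,x)-K_{xU}K_{UU}^{-1}K_{Ux}.$$
A pseudo-inverse is used if $K_{UU}$ is singular.

**Corollary 3** *(i) Consider probit or logistic classification with any kernel and any $\mathcal D$, and let $\Theta$ contain all Gaussians. With $\eta=\sqrt{\Lambda/n}$, the expected excess risk is at most $C\sqrt{\Lambda/n}$. With $\eta=\sqrt{(\Lambda+\log(1/\delta))/n}\le1$, with probability at least $1-\delta$,*
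$$R(\hat\theta^\eta)\le\inf_\theta R(\theta)+C\sqrt{\frac{M\log(en/M)+\log(1/\delta)}{n}}.$$
*The latter bound also holds when both the algorithm and the infimum choose $U$ among all sets of $M$ training inputs.*

*(ii) Suppose $K(x,x)\le\bar K$, $K_{UU}$ is invertible, and the entries of $m$ and of the Cholesky factor of $V$ are restricted to $[-B,B]$. Then Corollary 2 holds with*
$$\bar H=C\Big(H_Y+\log\Big(2+\bar K+\frac{\bar KM^2B^2}{\lambda_{\min}(K_{UU})}\Big)\Big).$$
*Here $H_Y^2=\mathrm E\,y^4/\sigma^4$ for regression with noise variance $\sigma^2$, and $H_Y^2=\mathrm E\,y^2\log^2(1+y)$ for Poisson regression with rate $e^f$.*

Part (ii) uses the hypothesis space of Sheth and Khardon, with the true loss and unbounded labels. If the output may be mixed with a fixed Gaussian, the parameter restriction can also be removed; see (7).

### 2.3. Lower Bounds

**Theorem 4** *Consider probit classification with the linear kernel on $\mathbb R^M$ and the standard basis as inducing inputs. Measure excess risk against all Gaussians.*

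*(i) If $M\ge4$ and $n\ge CM$, every algorithm that returns a Gaussian has expected excess risk at least $c\sqrt{M\log(en/M)/n}$ on some distribution.*

*(ii) If $144M\le n\le M^3$, every algorithm, with any form of predictor, has expected excess risk at least $c\sqrt{M/n}$ on some distribution whose labels follow the predictor of a Gaussian pseudo-posterior.*

Part (i) and Corollary 3 determine the minimax rate for Gaussian outputs up to an absolute constant. Part (ii) shows that, in its range, leaving the Gaussian family gains at most a factor of order $\sqrt{\log(en/M)}$.

## 3. DLM for Other Loss Functions

The low-rank argument also covers bounded transformations of the log loss. These need neither inflation nor Assumption B.

**Theorem 5** *Let Assumption A hold. Let $\chi_0$ be $C^2$ on $[1,\infty)$, with $u^2|\chi_0'(u)|\le b$ and $u^2|\chi_0''(u)|\le b$. Then, with the supremum over all Gaussians,*
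$$\mathop{\mathrm E}_S\sup_\theta|(P-P_n)\chi_0(\ell_\theta)|\le Cb\sqrt{\Lambda/n}.$$

The smoothed log loss corresponds to $\chi_0(u)=-\log((1-\alpha)\xi e^{1-u}+\alpha)$. It satisfies $|\chi_0''|\le\chi_0'\le\min\{1,\xi e^{1-u}/\alpha\}$, so we may take $b=C\log^2(e+\xi/\alpha)$. Hence, for the exact loss studied by Sheth and Khardon, plain ERM has expected excess risk at most
$$C\log^2(e+\xi/\alpha)\sqrt{M\log(en/M)/n}.$$
This holds for all three of their applications, with no restriction on parameters, inputs or labels.

## 4. Conclusion

A rank-one correction makes DLM an agnostic learner for the true log loss, with sample complexity linear in the number of inducing inputs. Our analysis uses a scalar latent value per example, so it does not cover arbitrary Lipschitz losses or topic models. The lower bounds are proved only for the probit likelihood. As in the original analysis, the excess risk bounds require approximate global minimization of a non-convex objective. Efficient optimization and continuous kernel hyperparameters are not addressed here.

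## Appendix A. Inflation

Inflation multiplies the mean by an independent $\mathcal N(1,\eta)$ variable, as in Gaussian dropout (Srivastava et al., 2014) with one shared multiplier. We show that this produces a soft truncation, similar in purpose to that of Catoni (2012). Write $\psi_\gamma(u)\triangleq u/(1+\gamma u)$.

**Lemma 1.** *Under Assumptions A and B, for $\theta\in\Theta$ and $\eta\in[0,1]$,*
$$\ell_{\theta^\eta}(z)\le\psi_{\eta/16}(\ell_\theta(z))+5\eta H(z)^2.$$

**Proof** Fix $z$ and suppress it. By (1), $1\le\phi(0)\le H$. Let $v>0$ lie in the range of (1). Put $Z(\mu,v)=e^{-\ell(\mu,v)}$ and $g=(f-\mu)/\sqrt v$. Let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{-\phi(f)-g^2/2}$.

Rescaling the integration variable by $s>0$ gives
$$Z(s\mu,v)=\frac1{\sqrt{2\pi v}}\int\exp\big(-\phi(sf)-s^2g^2/2+\log s\big)\,df.$$
Differentiate twice at $s=1$, as Assumption B permits. With $X=f\phi'(f)$ and $Y=X+g^2-1$,
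$$\mu\,\partial_\mu\ell=\langle Y\rangle,\qquad \frac{\mu^2\partial_\mu^2Z}{Z}=\big\langle Y^2-f^2\phi''-g^2-1\big\rangle.\tag{4}$$
Convexity gives $X\ge\phi(f)-\phi(0)\ge1-H$. Also $X\le Y+1$. Therefore $g^2\le Y+H$ and $X^2\le(Y+1)^2+H^2$. By (1),
$$f^2\phi''+g^2+1\le\tfrac12Y^2+2Y+4H^2\le\tfrac34Y^2+8H^2.$$
Convolution preserves log-concavity (Prékopa, 1973), so $\ell$ is convex in $\mu$. Hence $\langle Y\rangle\ge\ell(\mu,v)-\ell(0,v)\ge\ell-H$, which implies $\langle Y^2\rangle\ge\ell^2/2-H^2$. Combining these bounds with (4) and the heat equation $\partial_vZ=\frac12\partial_\mu^2Z$,
$$\mu^2\partial_v\ell\le-\tfrac18\langle Y^2\rangle+4H^2\le-\ell^2/16+5H^2.$$

Thus $u(t)=\ell(\mu_\theta,v_\theta+t\mu_\theta^2)$ is continuous on $[0,1]$ and satisfies $u'\le-u^2/16+5H^2$ on $(0,1)$. This also holds when $\mu_\theta=0$, since $u$ is then a constant no larger than $H$.

The function $\bar u(t)=\psi_{t/16}(u(0))$ solves $\bar u'=-\bar u^2/16$ with $\bar u(0)=u(0)$. Whenever $u\ge\bar u$, we have $(u-\bar u)'\le5H^2$. Hence $u(\eta)\le\bar u(\eta)+5\eta H^2$. ■

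## Appendix B. Uniform convergence

This appendix uses only Assumption A. Suprema run over all Gaussians. By continuity they can be restricted to a countable set.

Fix $\gamma\in[M/(32n),1]$. Call a $C^2$ function $\chi:[1,\infty)\to(0,\infty)$ *admissible* if
$$|u\chi'(u)|\le\chi(u),\qquad|u^2\chi''(u)|\le\chi(u),\qquad|\chi'(u)|\le(\gamma u)^{-2}.$$
Such a function is bounded. Direct differentiation shows that $\psi_\gamma$ is admissible. Fix an admissible $\chi$ and put $G_\theta=\chi(\ell_\theta)$.

The argument combines random projection (Johnson and Lindenstrauss, 1984), antithetic multilevel differences (see Giles, 2015), and offset Rademacher processes (Liang et al., 2015).

**Lemma 2.** *Fix $\mu$, $v\ge0$ and $y$, and let $\Gamma(t)=\chi(\ell(\mu,tv,y))$. Let $T,T'$ be independent averages of $k\ge64$ squared standard normals. Then*
$$\mathrm E\,\Gamma(T)^2\le C\,\Gamma(1)^2,\qquad \mathrm E\Big[\Gamma\Big(\frac{T+T'}2\Big)-\frac{\Gamma(T)+\Gamma(T')}2\Big]^2\le\frac{C\,\Gamma(1)^2}{k^2}.$$

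**Proof** The case $v=0$ is trivial. Otherwise let $r=\log v$, and define $g$ and $\langle\cdot\rangle$ as in Lemma 1. Differentiating the Gaussian density gives
$$\partial_r\ell=\tfrac12(1-\langle g^2\rangle),\qquad\partial_r^2\ell=\tfrac12\langle g^2\rangle-\tfrac14\mathrm{Var}(g^2).$$
The law of $g$ has density $e^{\ell-\phi}\le e^{\ell-1}$ relative to $\mathcal N(0,1)$. By Jensen's inequality, $e^{\langle g^2\rangle/4}\le\sqrt2\,e^{\ell-1}$, so $\langle g^2\rangle\le4\ell$.

A law with log-concave density relative to $\mathcal N(0,1)$ satisfies $\mathrm{Var}\,F\le\langle F'^2\rangle$ (Brascamp and Lieb, 1976). Hence $\mathrm{Var}(g^2)\le4\langle g^2\rangle$. We conclude that $|\partial_r\ell|\le2\ell$ and $|\partial_r^2\ell|\le2\ell$.

Admissibility now gives $|\partial_r\chi(\ell)|\le2\chi(\ell)$ and $|\partial_r^2\chi(\ell)|\le6\chi(\ell)$. Therefore
$$\Gamma(t)\le\max\{t^2,t^{-2}\}\Gamma(1),\qquad|\Gamma''(t)|\le8t^{-2}\Gamma(t)\le8\max\{1,t^{-4}\}\Gamma(1).$$
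By Taylor's theorem, the bracket in the statement has absolute value at most
$$(T-T')^2\max\{1,T^{-4},T'^{-4}\}\,\Gamma(1).$$
The chi-square moments satisfy $\mathrm ET^4\le C$, $\mathrm E(T-T')^8\le Ck^{-4}$, and $\mathrm ET^{-16}=\prod_{i=1}^{16}\frac{k}{k-2i}\le2^{16}$. Both claims follow, the second by Cauchy–Schwarz. ■

The next lemma replaces the bounded parameter space. Signs take values in $\{-1,0,1\}$.

**Lemma 3.** *For each $y$ and integer $N\ge2$ there is a family of at most $CN^5$ affine functions on $\mathbb R^2$ with the following property. If $(\mu,s),(\mu',s')\in\mathbb R\times[0,\infty)$ give every function in the family the same sign, then*
$$\big|\min\{\ell(\mu,s^2,y),N\}-\min\{\ell(\mu',s'^2,y),N\}\big|\le C/N.$$

**Proof** Let $\beta=e^{-2N}$. For $1\le j\le2N^2$, the set $I_j=\{\phi_y\le j/N\}$ is a closed interval, possibly empty or unbounded. Let $c_j=e^{-j/N}-e^{-(j+1)/N}$ for $j<2N^2$, and $c_{2N^2}=\beta$. Then $\sum_jc_j\le1$, and $\bar p=\sum_jc_j\mathbf 1_{I_j}$ satisfies
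$$\bar p\le e^{-\phi_y}\le e^{1/N}\bar p+\beta.\tag{5}$$
Let $t$ range over the multiples of $N^{-2}$ in $[-2N,2N]$. The family consists of:

- the function $s$;
- the functions $\mu+ts-b$, for every finite endpoint $b$ of an $I_j$;
- the functions $|I_j|-e^{-t}s$, for every bounded $I_j$.

Suppose the signs agree. We claim that, for each $I=I_j$ and standard normal $g$,
$$\Pr(\mu+sg\in I)\le e^{3/N}\Pr(\mu'+s'g\in I)+C\beta.\tag{6}$$
If $s=0$, then $s'=0$ and the functions with $t=0$ give the claim. Otherwise put $J=(I-\mu)/s$ and $J'=(I-\mu')/s'$. Since $\Pr(|g|>N)\le C\beta$, we may assume that $J$ meets $[-N,N]$ and that $|J|>\beta$.

Let $A,A'$ be the intersections of $J,J'$ with $[-2N,2N]$. The endpoint functions show that $J'$ also meets $[-N,N]$, and that corresponding endpoints of $A$ and $A'$ differ by at most $N^{-2}$. There are two cases.

- If $|J|\le1$, then $|J'|\le1$, so $A=J$ and $A'=J'$. The length functions give $|A|/|A'|\le e^{1/N^2}$.
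- If $|J|>1$, then $|J'|>1$, so $|A'|\ge1$. Hence $|A|/|A'|\le1+2/N^2$.

The increasing affine map from $A$ onto $A'$ moves points by at most $N^{-2}$. It therefore changes the Gaussian log density by at most $2/N$. A change of variables proves (6).

Write $\ell,\ell'$ for the two losses. By (5) and (6),
$$e^{-\ell}\le e^{4/N}e^{-\ell'}+C\beta\le(e^{4/N}+Ce^{-N})\,e^{-\min\{\ell',N\}}.$$
Take logarithms, then exchange the two points. ■

**Lemma 4.** *Fix $z_1,\dots,z_n$, let $\sigma_i$ be independent uniform signs, and set*
$$W=\sup_\theta\sum_i\big[\sigma_iG_\theta(z_i)-\tfrac\gamma2G_\theta(z_i)^2\big].$$
*Then $\mathrm E\exp\big(c_0\gamma(W-3\gamma n)\big)\le e^{C\Lambda}$ for an absolute $c_0>0$.*

**Proof** *Expansion.* Let $\tilde a=(a,\sqrt\tau)$. Given $m$ and vectors $w_1,w_2,\ldots\in\mathbb R^{M+1}$, define for a finite index set $I$
$$G_I(z)=\chi\Big(\ell\Big(a(x)^\top m,\ \frac1{|I|}\sum_{l\in I}(\tilde a(x)^\top w_l)^2,\ y\Big)\Big).$$
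With $k_j=64\cdot2^j$ and $[k]=\{1,\dots,k\}$, put
$$\Delta_0=G_{[k_0]},\qquad\Delta_j=G_{[k_j]}-\tfrac12G_{[k_{j-1}]}-\tfrac12G_{[k_j]\setminus[k_{j-1}]}\quad(j\ge1).$$
Given $\theta=(m,V)$, draw the $w_l$ independently from $\mathcal N(0,\mathrm{diag}(V,1))$. Then $\tilde a(x)^\top w_l\sim\mathcal N(0,v_\theta(x))$. Telescoping with bounded convergence, and Lemma 2, give pointwise in $z$
$$G_\theta=\sum_{j\ge0}\mathrm E_w\Delta_j,\qquad\mathrm E_w\Delta_j^2\le C_14^{-j}G_\theta^2,$$
where $C_1\ge1$ is absolute. Set $\lambda_j=\gamma3^j/(8C_1)$. Then $\sum_j\lambda_j\mathrm E_w\Delta_j^2\le\frac\gamma2G_\theta^2$, so
$$W\le\sum_{j\ge0}\ \sup_{m,w}\sum_i\big[\sigma_i\Delta_j(z_i)-\lambda_j\Delta_j(z_i)^2\big].$$

*Covering.* Let $\epsilon_j=\gamma2^{-j}$. The function $\chi$ is $\gamma^{-2}$-Lipschitz and varies by at most $\gamma^{-2}/N$ on $[N,\infty)$. Apply Lemma 3 with $N=\lceil C2^j\gamma^{-3}\rceil$ to each term of $\Delta_j$ at each $z_i$. The resulting signs determine the vector $(\Delta_j(z_i))_i$ to within $\epsilon_j$ in every coordinate.

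For $s\ge0$, the sign of $b_0+b_1\mu+b_2s$ is determined by the signs of $b_0+b_1\mu$, $s^2$ and $(b_0+b_1\mu)^2-b_2^2s^2$. So it suffices to know the signs of $q\le CnN^5$ polynomials of degree at most two in the $D=M+k_j(M+1)$ variables $(m,w_1,\dots,w_{k_j})$.

By Warren's theorem, in the form given by Goldberg and Jerrum (1995), such polynomials have at most $(16e\max\{q/D,1\})^D$ sign vectors. Choose one value of $(\Delta_j(z_i))_i$ for each sign vector, and add the zero vector. This gives an $\epsilon_j$-cover $\mathcal H_j\subset\mathbb R^n$. Since $M\le D\le C2^jM$ and $1/\gamma\le32n/M$,
$$\log|\mathcal H_j|\le C2^j(1+j)\Lambda.$$

*Summation.* Define
$$W_j=\max_{h\in\mathcal H_j}\sum_i\big[\sigma_ih_i-\tfrac{\lambda_j}2h_i^2\big]\ge0.$$
If $|\Delta-h|\le\epsilon$, then $\Delta^2\ge h^2/2-\epsilon^2$. Consequently
$$W\le\sum_jW_j+n\sum_j(\epsilon_j+\lambda_j\epsilon_j^2)\le\sum_jW_j+3\gamma n.$$
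The inequality $\cosh t\le e^{t^2/2}$ gives $\mathrm Ee^{\lambda_jW_j}\le|\mathcal H_j|$. Let $\lambda=(\sum_j\lambda_j^{-1})^{-1}=\gamma/(12C_1)$. By Hölder's inequality and monotone convergence,
$$\log\mathrm Ee^{\lambda\sum_jW_j}\le\sum_j\frac\lambda{\lambda_j}\log|\mathcal H_j|\le C\Lambda\sum_j(2/3)^j(1+j)\le C\Lambda.\qquad■$$

**Lemma 5.** *Let*
$$\Xi=\sup_\theta\big[\,|(P-P_n)G_\theta|-\tfrac\gamma2(P+P_n)G_\theta^2\,\big].$$
*Then $\mathrm E\,\Xi\le6\gamma+C\Lambda/(\gamma n)$, and with probability at least $1-\delta$,*
$$\Xi\le6\gamma+C\,\frac{\Lambda+\log(1/\delta)}{\gamma n}.$$
*For sGP, the supremum may also range over all choices of $M$ training inputs as $U$.*

**Proof** Let $\Xi^\pm$ correspond to the two signs of $(P-P_n)G_\theta$. By Jensen's inequality, replacing $P$ by the average over an independent sample $S'$ can only increase the exponential moments of $\Xi^\pm$.

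Swap the $i$th points of $S$ and $S'$ according to a uniform sign $\sigma_i$. This preserves the joint law and the quadratic terms, and multiplies the $i$th linear term by $\sigma_i$. After multiplication by $n$, the supremum is at most the sum of two variables of the form $W$, one for each sample. Cauchy–Schwarz and Lemma 4 give
$$\mathrm E\exp\big(\tfrac12c_0\gamma n(\Xi^\pm-6\gamma)\big)\le e^{C\Lambda}.$$
Add the two bounds and apply Jensen's or Markov's inequality.

If $U$ is selected from $S$, enlarge its range before swapping to all choices of $M$ inputs from the pooled sample. This range is invariant under swaps and has at most $(2en/M)^M$ elements. Conditionally on the pooled sample, sum the bound of Lemma 4 over them. Only $C$ changes. ■

## Appendix C. Inflated ERM

**Proof of Theorem 1.** Take $\gamma=\eta/32$ and $G_\theta=\psi_\gamma(\ell_\theta)$. Since $\gamma G_\theta<1$,
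$$\psi_{2\gamma}(\ell_\theta)=\frac{G_\theta}{1+\gamma G_\theta}\le G_\theta-\frac\gamma2G_\theta^2,\qquad\ell_\theta=\frac{G_\theta}{1-\gamma G_\theta}\ge G_\theta+\frac\gamma2G_\theta^2.$$
Hence $P\psi_{2\gamma}(\ell_\theta)\le R_n(\theta)+\Xi$ and $P_n\psi_{2\gamma}(\ell_\theta)\le R(\theta)+\Xi$ for all $\theta$. Lemmas 1 and 5, with $H\ge1$, give (3) and its exchanged version.

For each fixed $\theta\in\Theta$, the same inequalities give
$$R(\hat\theta^\eta)\le R_n(\theta)+1/n+5\eta PH^2+\Xi.$$
Taking expectations proves (2). ■

**Proof of Theorem 5.** The function $\chi=2+(\chi_0-\chi_0(1))/b$ takes values in $[1,3]$ and is admissible. Thus $\sup_\theta|(P-P_n)G_\theta|\le\Xi+9\gamma$. Apply Lemma 5 with $\gamma=\sqrt{\Lambda/n}$. ■

**Mixing with a fixed Gaussian.** Suppose only Assumption A holds, and let $\Theta$ contain all Gaussians. Fix $\theta_0$ and $\gamma\in[M/(32n),1/2]$. Let $\tilde q$ mix the Gaussians $\hat\theta$ and $\theta_0$ with weights $1-\gamma$ and $\gamma$, and put $T=\ell_{\theta_0}+\log(1/\gamma)$. The loss of $\tilde q$ is at most
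$$\min\{\ell_{\hat\theta},T\}+2\gamma\le\psi_{2\gamma}(\ell_{\hat\theta})+2\gamma T^2+2\gamma,$$
because $\psi_{2\gamma}$ is increasing and $u-\psi_{2\gamma}(u)\le2\gamma u^2$. The proof of (2) then gives
$$\mathrm E\,R(\tilde q)\le\inf_\theta R(\theta)+C\gamma P\big(\ell_{\theta_0}+\log(1/\gamma)\big)^2+\frac{C\Lambda}{\gamma n}.\tag{7}$$

## Appendix D. Sparse GPs

The four likelihoods below are smooth, bounded and log-concave, and $e^{-\phi}(\phi'^2+\phi'')$ is bounded for each label. It remains to verify (1).

**Classification.** Take $\xi=1$. By symmetry, $\ell(0,v,y)=1+\log2<2$ for all $v$. For the logistic likelihood, $f^2\phi''\le f^2e^{-|f|}\le1$.

For the probit likelihood, let $h=-\log\Phi$ and $\rho=\Phi'/\Phi$. The standard Mills ratio inequalities give $\rho(t)\ge-t$ and $h''=\rho(t+\rho)\in(0,1)$.

- For $t\le0$, we have $t^2h''\le t^2\le\frac12t^4+\frac12\le\frac12(th')^2+\frac12$.
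- For $t>0$, we have $\rho\le e^{-t^2/2}$, so $t^2h''\le t^3e^{-t^2/2}+t^2e^{-t^2}<2$.

Thus $H=2$ works for both likelihoods, and (2) gives the expectation bound of Corollary 3(i). For the second choice of $\eta$, the two uniform inequalities of Theorem 1 give, for all $\theta$,
$$R(\hat\theta^\eta)\le R_n(\hat\theta)+C\eta\le R_n(\theta^\eta)+C\eta\le R(\theta)+C\eta.$$
By the last part of Lemma 5, this chain remains valid when $\theta$ includes the choice of $U$.

For the remaining likelihoods, let $\bar v$ bound $v_\theta+\mu_\theta^2$. Since $a^\top K_{UU}a\le\bar K$, under the assumptions of Corollary 3(ii) we may take
$$\bar v=\bar K\big(1+2M^2B^2/\lambda_{\min}(K_{UU})\big).$$

**Regression.** Here $\phi=1+(y-f)^2/(2\sigma^2)$. If $(y-f)^2\ge2\sigma^2$, then $\phi''\le\frac12\phi'^2$. Otherwise $f^2\phi''\le(|y|/\sigma+\sqrt2)^2$. Also
$$\ell(0,v,y)=1+\tfrac12\log(1+v/\sigma^2)+\frac{y^2}{2(\sigma^2+v)}.$$
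So (1) holds with $H=2+y^2/\sigma^2+\frac12\log(1+\bar v/\sigma^2)$. This gives the stated $\bar H$ in units where $\sigma=1$. For general $\sigma$, the quantity $\bar K$ in Corollary 3(ii) is to be read in these units, as $\bar K/\sigma^2$; the ratio $B^2/\lambda_{\min}(K_{UU})$ does not depend on the units.

**Poisson regression.** Here $\phi=1+e^f-yf+\log y!$. If $e^f\ge2y+8$, then $\frac12\phi'^2\ge e^{2f}/8\ge\phi''$. Otherwise $f^2\phi''\le(2y+8)^2$. Restricting the Gaussian integral to $|f|\le1$ gives
$$\ell(0,v,y)\le C+y+\log y!+\tfrac12\log(1+v).$$
So (1) holds with $H=C(1+y\log(1+y))+\frac12\log(1+\bar v)$. This completes the proof of Corollary 3. ■

## Appendix E. Lower bounds

Here $a(x)=x$ and $\tau=0$. Up to an additive constant, the loss is $h(y\,t_\theta(x))$, where
$$h=-\log\Phi,\qquad t_\theta(x)=\frac{m^\top x}{\sqrt{1+x^\top Vx}}.$$
Both proofs are Fano-type arguments. They use the compression lemma (Banerjee, 2006): $\mathrm E_qf\le\mathrm{KL}(q,p)+\log\mathrm E_pe^f$.

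### E.1. Gaussian outputs

We build a distribution on which every good Gaussian must be very confident in one of many directions. Rare mislabeled points then make it hard to identify the cheapest direction.

**A four-dimensional problem.** Index the coordinates by $0,1,2,3$. Planar rotations $Q$ act on coordinates $1,2$, and on hypotheses by $(m,V)\mapsto(Qm,QVQ^\top)$. Let $\theta^\circ=((1,0,0,1),I)$. Define two rotation-invariant distributions.

- Under $\mathcal D_{\rm pin}$, choose one of the subspaces $\{x_0=0\}$ and $\{x_1=x_2=0\}$ with equal probability. Draw $x$ uniformly from its unit ball, and draw $y$ from the predictor of $\theta^\circ$.
- Under $\mathcal D_{\rm push}$, take $x=(1,\omega,0)$ with $\omega$ uniform on the unit circle, and $y=+1$.

Let $F_{\rm pin}$ and $F_{\rm push}$ be their risks. Put $F=F_{\rm pin}+\kappa F_{\rm push}$ and $F^*=\inf F$.

**Lemma 6.** *There are constants $\kappa\in(0,1]$ and $\varepsilon_0>0$, and vectors $\zeta_\omega\in\mathbb R^4$ indexed by the unit circle, with $\zeta_{Q\omega}=Q\zeta_\omega$, such that the following hold.*

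*(a) For each $\omega$, some minimizer of $F$ satisfies, for all $\omega'$,*
$$|m^\top\zeta_{\omega'}|\le2,\qquad\zeta_{\omega'}^\top V\zeta_{\omega'}\ge|\omega-\omega'|^2/8.$$

*(b) If $F(\theta)\le F^*+\varepsilon$ with $\varepsilon\le\varepsilon_0$, there is an $\omega$ such that, for all $\omega'$,*
$$m^\top\zeta_{\omega'}\ge\tfrac12,\qquad\zeta_{\omega'}^\top V\zeta_{\omega'}\le C(\varepsilon+|\omega-\omega'|^2).$$

**Proof** Let $b=(V_{01},V_{02})$. Let $\nu$ collect the other entries of $m$ and $V$, with the Euclidean norm, and let $\nu^\circ$ correspond to $\theta^\circ$. Rotations act isometrically on $\nu$ and fix $\nu^\circ$.

*Step 1: $F_{\rm pin}$ determines $\nu$.* The function $F_{\rm pin}$ depends only on $\nu$ and is minimized at $\nu^\circ$. Its Hessian there is the Fisher information. A null direction would satisfy $2\dot\mu(1+v)=\mu\dot v$ as a polynomial identity on each subspace, where $\mu=m^\top x$ and $v=x^\top Vx$. The terms of degree one give $\dot\mu=0$. Since $\mu\not\equiv0$ on either subspace, $\dot v=0$ too. So the Hessian is positive definite.

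The minimum is also well separated. Suppose $F_{\rm pin}$ tends to its minimum along a sequence of hypotheses. By Pinsker's inequality, along a subsequence $t_\theta\to t_{\theta^\circ}$ almost everywhere on both balls. In almost every direction $x$, convergence then holds at two distinct radii $s>0$. The identity
$$t_\theta(sx)^{-2}=s^{-2}\mu(x)^{-2}+v(x)\mu(x)^{-2},$$
together with the sign of $t_\theta$, shows that $\mu(x)$ and $v(x)$ converge to their values under $\theta^\circ$. These directions determine the linear and quadratic forms, so $\nu\to\nu^\circ$. Hence $F_{\rm pin}$ exceeds its minimum by a positive gap outside every neighborhood of $\nu^\circ$.

*Step 2: coordinates.* Let $A$ be the block of $V$ on coordinates $1,2,3$, and let $\tilde b=(b,V_{03})$. For $\nu$ near $\nu^\circ$, the constraint $V\succeq0$ is equivalent to $\tilde b^\top A^{-1}\tilde b\le V_{00}$. This describes an ellipse, which we write as
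$$b=b_0(\nu)+T(\nu)u,\qquad|u|\le1,$$
with $T$ symmetric positive definite. The maps $b_0$ and $T$ are smooth, with $b_0(\nu^\circ)=0$ and $T(\nu^\circ)=I$. Rotations send $u$ to $Qu$. When $|u|=1$, the matrix $V$ annihilates the vector
$$\zeta(\nu,u)=(1,-A^{-1}\tilde b).$$
At $\nu^\circ$ this vector is $(1,-u,0)$.

*Step 3: $F_{\rm push}$ is concave in $u$.* For $x=(1,\omega,0)$, the mean does not depend on $u$, and the variance is affine in $u$ with gradient $2T(\nu)\omega$. With $t=\mu/\sqrt{1+v}$ and $\rho=\Phi'/\Phi$,
$$\partial_v^2\,h(t)=\frac{t\rho(t)}{4(1+v)^2}\big(t(t+\rho(t))-3\big).$$
At $\nu^\circ$ we have $v\in[0,4]$, $t\in[5^{-1/2},1]$ and $\rho(t)<1$. So this derivative is at most $-c$. Since $\mathrm E\,\omega\omega^\top=I/2$, the function $F_{\rm push}(\nu^\circ,\cdot)$ is strongly concave.

*Step 4: choice of constants.* By continuity, choose a closed ball $\mathcal B$ around $\nu^\circ$ on which:

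- $F_{\rm pin}$ is strongly convex, and $F_{\rm push}$ is uniformly strongly concave in $u$;
- $A\succeq I/2$;
- for $|u|=1$, the part of $\zeta(\nu,u)$ in coordinates $1,2$ has norm at least $1/2$;
- $m(\nu)^\top\zeta(\nu',u)\in[1/2,2]$ for all $\nu,\nu'\in\mathcal B$ and $|u|=1$.

Choose $\kappa>0$ so small that $F(\cdot,u)$ is uniformly strongly convex on $\mathcal B$, and $\kappa F_{\rm push}(\theta^\circ)$ is below half the gap of Step 1 for $\mathcal B$. Since $F_{\rm push}\ge0$, every hypothesis with $F$ close enough to $F^*$ has $\nu\in\mathcal B$.

Let $\nu_u$ be the unique minimizer of $F(\cdot,u)$ on $\mathcal B$. For some $c>0$, the function $F(\nu_u,u)+c|u|^2$ is concave, being a minimum of concave functions. It is also rotation invariant, so it is smallest on the unit circle. Therefore
$$F(\nu_u,u)\ge F^*+c(1-|u|^2),\qquad F(\nu_\omega,\omega)=F^*\ \text{ for }|\omega|=1.\tag{8}$$
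Set $\zeta_\omega=\zeta(\nu_\omega,\omega)$. Uniqueness of $\nu_\omega$ gives $\zeta_{Q\omega}=Q\zeta_\omega$, and hence
$$\tfrac12|\omega-\omega'|\le|\zeta_\omega-\zeta_{\omega'}|\le C|\omega-\omega'|.$$

*Step 5: conclusion.* For (a), take the hypothesis $(\nu_\omega,\omega)$. Its covariance annihilates $\zeta_\omega$, and $\zeta_{\omega'}-\zeta_\omega$ vanishes in coordinate 0. The variance bound follows from $A\succeq I/2$.

For (b), inequality (8) gives $1-|u|\le C\varepsilon$. Put $\omega=u/|u|$. By smoothness, $F(\nu,\omega)\le F^*+C\varepsilon$. Strong convexity gives $|\nu-\nu_\omega|^2\le C\varepsilon$, and so $|\zeta(\nu,\omega)-\zeta_\omega|^2\le C\varepsilon$. The covariance of $\theta$ is within $C\varepsilon$ of that of $(\nu,\omega)$, which is bounded and annihilates $\zeta(\nu,\omega)$. This proves the variance bound. The bounds on the means follow from the choice of $\mathcal B$. ■

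**Rare points.** Let $k$ be larger than a suitable absolute constant, and let $\omega_1,\dots,\omega_k$ be equally spaced on the circle. Define
$$x_j=k\zeta_{\omega_j},\qquad r_j(\theta)=k^{-4}h(-t_\theta(x_j)),\qquad F_0=F+\sum_jr_j.$$
We use the bounds $h(-t)\le C(1+t^2)$ for all $t$, and $h(-t)\ge t^2/2$ for $t\ge0$.

Evaluating $F_0$ at the minimizer from Lemma 6(a) for $\omega_1$ gives
$$\inf F_0-F^*\le Ck^{-4}\sum_{j=0}^{k}\Big(1+\frac{k^2}{1+j^2}\Big)\le C_2k^{-2}.\tag{9}$$
If $F_0(\theta)\le\inf F_0+k^{-2}$, then Lemma 6(b) applies with $\varepsilon=(C_2+1)k^{-2}$. At the $\omega_j$ nearest to $\omega$ we get $t_\theta(x_j)\ge ck$. Thus
$$\max_jr_j(\theta)\ge c_2k^{-2},\tag{10}$$
where we may assume $c_2\le C_2$.

For $\beta\in(0,1]$, put $F_j=F_0-\beta r_j$. Rotation by $2\pi/k$ preserves $F_0$ and cyclically permutes the $r_j$. Applying (10) along a minimizing sequence gives $\inf F_j\le\inf F_0-\beta c_2k^{-2}$ for every $j$.

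Now fix any $\theta$. Let $X=F_0(\theta)-\inf F_0\ge0$ and $\pi_j(\theta)=r_j(\theta)/\sum_lr_l(\theta)$. By (9), $\sum_lr_l(\theta)\le X+C_2k^{-2}$. Hence
$$F_j(\theta)-\inf F_j\ge X-\beta\pi_j(\theta)(X+C_2k^{-2})+\beta c_2k^{-2}\ge\beta k^{-2}\big(c_2-C_2\pi_j(\theta)\big).\tag{11}$$

**Proof of Theorem 4(i).** Let $\mathcal D_0$ consist of
$$\tfrac14\Big(\mathcal D_{\rm pin}+\kappa\mathcal D_{\rm push}+k^{-4}\sum_j\delta_{(x_j,-1)}\Big),$$
with the remaining mass, at least $1/4$, placed at $(0,+1)$. Obtain $\mathcal D_j$ by moving a fraction $\beta$ of the mass at $(x_j,-1)$ to $(0,+1)$. The risk under $\mathcal D_j$ is $F_j/4$ plus a constant. Bounding KL by the chi-square divergence gives $\mathrm{KL}(\mathcal D_j,\mathcal D_0)\le\beta^2k^{-4}$.

Take $r=\lfloor M/4\rfloor$ disjoint blocks of four coordinates. Draw $J_1,\dots,J_r$ independently and uniformly from $[k]$. To generate an example, choose a block $i$ uniformly and sample from $\mathcal D_{J_i}$ in that block. The risk depends only on the block marginals of $\theta$, and any marginals can be combined into one Gaussian. So the excess risk is the average of the block excess risks.

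Set
$$N=n/r,\qquad k=\lfloor N^{1/5}\rfloor,\qquad\epsilon=\frac{c_2}{4C_2},\qquad\beta=k^2\sqrt{\frac{\epsilon\log k}N}\le1.$$
Fix a block $i$ and condition on the other indices. Let $\theta_i$ be the marginal of the algorithm's output in this block. Compare the law of $(J_i,S)$ with the law under which block $i$ uses $\mathcal D_0$ and $J_i$ is independent of $S$. The KL divergence is at most $N\beta^2k^{-4}=\epsilon\log k$.

Under the second law, $\mathrm E\,k^{\pi_{J_i}(\theta_i)}\le2$, because $k^\pi\le1+(k-1)\pi$ on $[0,1]$ and $\sum_j\pi_j=1$. The compression lemma therefore gives, under the first law,
$$\mathrm E\,\pi_{J_i}(\theta_i)\le\epsilon+\frac{\log2}{\log k}\le2\epsilon,$$
once $n/M$ is large enough. By (11), the expected excess risk, averaged over the indices, is at least
$$\frac{c_2\beta}{8k^2}=\frac{c_2}8\sqrt{\frac{\epsilon\log k}N}\ge c\sqrt{\frac{M\log(en/M)}n}.$$
Some choice of indices attains at least this average. ■

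### E.2. Arbitrary outputs

**Proof of Theorem 4(ii).** Set
$$k=\big\lfloor\tfrac13\sqrt{n/M}\big\rfloor,\qquad r=\big\lfloor(M-1)/(2k)\big\rfloor,\qquad N=rk^2.$$
The assumed range of $n$ gives $4\le k\le M/3$, $r\ge1$ and $N\ge c\sqrt{Mn}$.

Use one coordinate $e_0$ and $r$ blocks of $2k$ coordinates. Let $x$ be uniform on the $N$ points $e_0+e_{b,i}+e_{b,k+j}$, where $b\in[r]$ and $i,j\in[k]$. Labels follow the predictor with $m=e_0$ and the covariance that vanishes outside the diagonal blocks
$$\begin{pmatrix}I&\epsilon E_b\\\epsilon E_b^\top&I\end{pmatrix},\qquad E_b\in\{\pm1\}^{k\times k}.$$

At least half of all $k\times k$ sign matrices have operator norm at most $C\sqrt k$ (Vershynin, 2018, Theorem 4.4.5). Draw the $E_b$ independently and uniformly among these. Set $\epsilon^2=c_3\sqrt{M/n}\le c_3/k$. For small absolute $c_3$, the covariance is positive semidefinite.

The probability of label $+1$ at an input is $p_\pm=\Phi((3\pm2\epsilon)^{-1/2})$, according to the corresponding entry of $E=(E_b)_b$. Both values lie within $C\epsilon$ of $p_0=\Phi(3^{-1/2})$, and $|p_+-p_-|\ge c\epsilon$.

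Compare the law of $(E,S)$ with the law under which all $N$ signs are uniform and the labels are independent of them, with parameter $p_0$. For small $c_3$, the KL divergence is at most
$$r\log2+Cn\epsilon^2\le N/8.$$
Round the algorithm's prediction at each input to the nearer of $p_\pm$, obtaining signs $\hat E$. Under the second law, $\log\mathrm E\exp(\frac12\langle E,\hat E\rangle)\le N/8$. The compression lemma gives $\mathrm E\langle E,\hat E\rangle\le N/2$ under the first law.

So, on average, at least a quarter of the signs are wrong. By Pinsker's inequality, each wrong sign adds at least $(p_+-p_-)^2/(2N)$ to the excess risk. The expected excess risk is therefore at least $c\epsilon^2\ge c\sqrt{M/n}$ for some $E$. ■
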